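\documentclass[12pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title[Maximally asymmetric copulas]{Maximally asymmetric copulas and exact bounds for functions with one inflection point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymmetry of a bivariate copula is usually compressed into one number. We keep the whole function $|C-C^t|$ and determine all copulas for which it cannot be increased pointwise. Up to transposition they correspond one-to-one to the unimodal $1$-Lipschitz functions on $[0,1]$ that vanish at the endpoints, are positive in between, and have a top plateau at least as wide as it is high. The asymmetry of every quasi-copula is dominated by that of one of these copulas. We also find all lower bounds on asymmetry that can be met simultaneously on an arbitrary set of points. For signed asymmetry the characterization is given with respect to every track.

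The same construction solves a problem on given marginals. We obtain a formula for the exact bounds of $\E\,c(X\pm Y)$ when $c$ is a continuously differentiable function of polynomial growth with one inflection point. The marginals are arbitrary, apart from having moments that match the growth of $c$. This includes the odd moments of a sum of two random variables.
\end{abstract}
\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, the dependence between two continuous random variables is recorded in a copula $C$. If the variables have the same distribution, they are exchangeable exactly when $C$ equals its transpose $C^t(x,y)=C(y,x)$. How far a copula can be from its transpose is therefore a basic question. All copulas and quasi-copulas below are bivariate.

Klement and Mesiar \cite{KlMe} and Nelsen \cite{Nels1} answered the question at a single point. For $x\le y$ the exact bound is
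\begin{equation}\label{eq-KMN}
 |C(x,y)-C(y,x)|\le\min\{x,\,1-y,\,y-x\}.
\end{equation}
No copula or quasi-copula attains it everywhere \cite{KlMe}. Later work has mostly concerned numerical measures of asymmetry, see \cite{DuKlSeUbFl} and, for a recent contribution, \cite{KoKoMoOm}. De Baets et al.\ \cite{DeBaDeMeJw} replaced the diagonal by a track, and Kokol Bukov\v sek et al.\ \cite{KoBuMoSt} found the largest value of $\|C-C^t\|_\infty$ for a given diagonal section. Siburg et al.\ \cite{SiStStWe} introduced the \emph{order of asymmetry}, which compares the functions $|C-C^t|$ pointwise. Particular extremal copulas are known from this literature, but to our knowledge the set of maximal elements of the order has not been determined.

Our starting point is the paper of Omladi\v c and \v Skulj \cite{OmSk}. With asymmetry as one of their motivations, they replace pointwise upper bounds by \emph{undominated} copulas with a given track section, and describe these by functions of one variable. We apply this point of view to asymmetry itself, so that the section becomes the unknown. Our main result, Theorem \ref{thm-absolute}, says that the maximal elements of the order of asymmetry are exactly the copulas given for $x\le y$ by
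\[
 C(x,y)=\min\Big\{x,\;y-\max_{[x,y]}\beta\Big\},\qquad C(y,x)=x-\min_{[x,y]}\beta,
\]
and their transposes. Here $\beta$ is any unimodal $1$-Lipschitz function that vanishes at $0$ and $1$, is positive in between, and attains its maximum on an interval of length at least $\max\beta$. Every quasi-copula is dominated by one of them. In particular, a maximally asymmetric quasi-copula is always a copula. Theorem \ref{thm-track} gives the corresponding result for signed asymmetry and an arbitrary track. Theorem \ref{thm-range} extends \eqref{eq-KMN} to a complete system of inequalities on any set of points.

It is then natural to ask which of these copulas maximizes a given linear measure of asymmetry, such as $\E(X-Y)^3$. This is a case of the problem of bounding $\E\,c(X-Y)$ for given marginals. For convex $c$ the bounds come from the Fr\'echet--Hoeffding copulas \cite{CaSiSt,Tche}, which settles even moments but not odd ones. McCann \cite{McCa} studied the minimum for concave functions of the distance. For functions that change convexity, the closest results we know are due to Uckelmann \cite{Ucke}, for uniform marginals, and to Plakhov \cite{Plak}. Plakhov takes an odd function of $x+y$, strictly concave on the positive half-line, and two equal marginals subject to further conditions. He locates the optimal measure in an explicit family with countably many parameters. Theorem \ref{thm-formula} gives a formula for the optimal value without assuming that the function is odd or that the marginals are equal or continuous. It applies to every $C^1$ function with one inflection point, under a growth and moment condition.

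The paper is organized as follows. Section \ref{s-prlm} collects the preliminaries. Section \ref{s-track} treats signed asymmetry for general tracks, and Section \ref{s-identity} treats the order of asymmetry for the identity track. Section \ref{s-bounds} contains the exact bounds for given marginals.

\section{Preliminaries}\label{s-prlm}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $a^+=a\vee0$. The words \emph{increasing} and \emph{decreasing} are meant in the weak sense. Lebesgue measure is denoted by $\lambda$, and $\mu_f$ is the Stieltjes measure of a function $f$. The oscillation of $f$ on $J$ is $\osc_Jf=\sup_Jf-\inf_Jf$. A function on $[0,1]$ is \emph{unimodal} if it is increasing on $[0,a]$ and decreasing on $[a,1]$ for some $a$.

A \emph{quasi-copula} is a function $Q\colon[0,1]^2\to[0,1]$ that is increasing and $1$-Lipschitz in each variable and satisfies $Q(t,0)=Q(0,t)=0$ and $Q(t,1)=Q(1,t)=t$. A \emph{copula} is a function with these boundary values that is \emph{$2$-increasing}, i.e., gives non-negative volume to all rectangles. Every copula is a quasi-copula.

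As in \cite{OmSk}, a \emph{track function} is an increasing homeomorphism $\varphi$ of $[0,1]$, and its graph is the \emph{track}. Following \cite{DeBaDeMeJw}, we regard $(x,\varphi(y))$ and $(y,\varphi(x))$ as mirror points. We index pairs of mirror points by intervals $J=[x,y]\subseteq[0,1]$ and define the \emph{signed asymmetry} of $Q$ by
\[
 A_Q(J)=Q(x,\varphi(y))-Q(y,\varphi(x)).
\]
We call $Q$ \emph{undominated} in a family of quasi-copulas if $A_Q\le A_{Q'}$ implies $A_Q=A_{Q'}$ for every $Q'$ in the family. Thus the term refers here to the order of the functions $A_Q$, while in \cite{OmSk} it refers to the order of the copulas themselves.

Instead of the track section $\delta(t)=Q(t,\varphi(t))$ we use $\beta=\varphi-\delta$, which we call the \emph{profile of $Q$}. It satisfies
\begin{enumerate}[(P1)]
 \item $\beta(0)=\beta(1)=0$,
 \item $\beta(t)\ge(\varphi(t)-t)^+$ for all $t$,
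 \item $\varphi(t)-\beta(t)$ and $t+\beta(t)$ are increasing.
\end{enumerate}
Any function with these properties will be called a \emph{profile}. By (P3) it is continuous and of bounded variation. For a profile $\beta$ define $E_\beta$ on the unit square by
\begin{equation}\label{eq-E}
 \begin{aligned}
 E_\beta(x,\varphi(y))&=x\wedge\big(\varphi(y)-\max\nolimits_J\beta\big),\\
 E_\beta(y,\varphi(x))&=\varphi(x)-\min\nolimits_J\beta,
 \end{aligned}
 \qquad J=[x,y].
\end{equation}
By (P2) both lines equal $\varphi(x)-\beta(x)$ when $x=y$. They are the known upper and lower bounds for quasi-copulas with a given section \cite{NeQuMoRoLaUbFl,ZoSuXi}, so $E_\beta$ is a splice in the sense of \cite{NeQuMoRoLaUbFl,JwDeMeHaIsDeBa}. Put $\ell(J)=\varphi(y)-x$ and
\begin{equation}\label{eq-w}
 \begin{aligned}
 w_\beta(J)&=\big(\ell(J)\vee\max\nolimits_J\beta\big)-\min\nolimits_J\beta\\
 &=\osc_J\beta\vee\big(\ell(J)-\min\nolimits_J\beta\big)
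 =\osc_J\beta+\big(\ell(J)-\max\nolimits_J\beta\big)^+.
 \end{aligned}
\end{equation}

\begin{proposition}\label{prop-basic}
If a quasi-copula $Q$ has profile $\beta$, then for every $J=[x,y]$
\[
 A_Q(J)\le\varphi(y)-\varphi(x)-w_\beta(J).
\]
Equality holds for all $J$ if and only if $Q=E_\beta$.
\end{proposition}

\begin{proof}
The function $K(u,v)=\varphi(v)-Q(u,\varphi(v))$ is decreasing in $u$ and increasing in $v$. Moreover, $K(t,t)=\beta(t)$ and $K(u,v)\ge\varphi(v)-u$. Hence
\[
 K(x,y)\ge\ell(J)\vee\max\nolimits_J\beta,\qquad K(y,x)\le\min\nolimits_J\beta.
\]
Both are equalities for all $J$ exactly when $Q=E_\beta$. It remains to note that $A_Q(J)=\varphi(y)-\varphi(x)-K(x,y)+K(y,x)$.
\end{proof}

The \emph{contact set} of a profile is the closed set
\[
 Z_\beta=\{t\mid\beta(t)=\varphi(t)-t\}.
\]

\begin{lemma}\label{lem-contact}
On Borel subsets of $Z_\beta$ we have $\mu_\beta=\mu_\varphi-\lambda$.
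\end{lemma}

\begin{proof}
The function $\delta=\varphi-\beta$ is continuous and increasing, so $\mu_\delta(B)=\lambda(\delta(B))$ for Borel sets $B$. On $Z_\beta$ it is the identity.
\end{proof}

We will also use that the largest common minorant $\mu_\varphi\wedge\lambda$ of the two measures has density $1\wedge\varphi'$ with respect to $\lambda$.

\section{Undominated asymmetry for general tracks}\label{s-track}

In this section $\varphi$ is an arbitrary track function. We first show that unimodal profiles give copulas. For the identity track such splices go back to \cite{NeQuMoRoLaUbFl}, see also \cite{KoBuMoSt}.

Let $\beta$ be a unimodal profile attaining its maximum $\theta$ at $a$. Its positive and negative variations on $[0,t]$ are
\[
 \chi(t)=\beta(t\wedge a),\qquad \psi(t)=\theta-\beta(t\vee a).
\]
Both increase from $0$ to $\theta$, and by (P3) the functions $\varphi(t)-\chi(t)$ and $t-\psi(t)$ increase from $0$ to $1-\theta$. Up to the parametrization of the second axis, these four functions form a canonical quadruplet of \cite{OmSk}. For $J=[x,y]$ we have
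\begin{equation}\label{eq-maxmin}
 \max\nolimits_J\beta=\chi(y)-\psi(x),\qquad \min\nolimits_J\beta=\chi(x)\wedge(\theta-\psi(y)).
\end{equation}

\begin{proposition}\label{prop-copula}
If $\beta$ is a unimodal profile, then $E_\beta$ is a copula with profile $\beta$.
\end{proposition}

\begin{proof}
For $u,v\in[0,1]$ let
\[
 H(u,v)=\big[(u-\psi(u))\wedge(\varphi(v)-\chi(v))\big]+\big(\psi(u)+\chi(v)-\theta\big)^+.
\]
Both summands are $2$-increasing and vanish if $u=0$ or $v=0$. Also, $H(u,1)=u$ and $H(1,v)=\varphi(v)$. So $H(u,\varphi^{-1}(v))$ is a copula.

Let $x\le y$. Either $\psi(x)=0$ or $\chi(y)=\theta$, so the second summand of $H(x,y)$ is $\psi(x)$. By \eqref{eq-maxmin} we get $H(x,y)=E_\beta(x,\varphi(y))$. Next, (P2) gives $y-\psi(y)\ge x-\psi(x)\ge\varphi(x)-\chi(x)$. Therefore
\[
 H(y,x)=\varphi(x)-\big[\chi(x)\wedge(\theta-\psi(y))\big]=E_\beta(y,\varphi(x)).\qedhere
\]
\end{proof}

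Above the track this copula coincides with the copula $C_\psi$ of \cite{OmSk}. Below the track its mass lies on a decreasing curve instead of an increasing one.

\begin{definition}\label{def-sat}
A profile $\beta$ is \emph{saturated} if
\begin{enumerate}[(S1)]
 \item $\beta$ is unimodal,
 \item $\varphi'=0$ almost everywhere on $Z_\beta$, and
 \item the interval $[a,b]$ of all maximum points of $\beta$ satisfies $\varphi(b)-a\ge\max\beta$.
\end{enumerate}
\end{definition}

In terms of $\delta=\varphi-\beta$, condition (S3) says that $\delta(b)\ge a$. If $\varphi'>0$ almost everywhere, then (S2) says that $\delta(t)<t$ almost everywhere. The next two propositions show that every profile can be improved to a saturated one, and that a saturated one cannot be improved.

\begin{proposition}\label{prop-saturate}
For every profile $\gamma$ there is a saturated profile $\beta$ with $w_\beta\le w_\gamma$.
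\end{proposition}

\begin{proof}
We begin with an observation. Let $\rho_1\ge\gamma$ be increasing and $\rho_2\ge\gamma$ decreasing, with $\rho_1(0)=\rho_2(1)=0$. Suppose that both satisfy (P3) and $\osc_J\rho_i\le w_\gamma(J)$ for all $J$. The last two properties pass to the minimum. So $\rho_1\wedge\rho_2$ is a unimodal profile, and $w_{\rho_1\wedge\rho_2}\le w_\gamma$ by the second expression in \eqref{eq-w}.

We now arrange the three conditions one after another, each time calling the current profile $\gamma$.

\smallskip\noindent\textbf{Step 1.} Let $\rho_1(t)=\max_{[0,t]}\gamma$ and $\rho_2(t)=\max_{[t,1]}\gamma$. For $J=[x,y]$ we have
\begin{align*}
 0\le\rho_1(y)-\rho_1(x)&\le\max\nolimits_J\gamma-\gamma(x)\le\osc_J\gamma\wedge(\varphi(y)-\varphi(x)),\\
 0\le\rho_2(x)-\rho_2(y)&\le\max\nolimits_J\gamma-\gamma(y)\le\osc_J\gamma\wedge(y-x).
\end{align*}
The observation applies, so we may assume that $\gamma$ satisfies (S1).

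\smallskip\noindent\textbf{Step 2.} Let $\theta,\chi,\psi$ correspond to $\gamma$ as above. Put $Z=Z_\gamma$ and let $\sigma$ be the restriction of $\mu_\varphi\wedge\lambda$ to $Z$. The measures $\mu_\chi$ and $\mu_\psi$ are the positive and negative parts of $\mu_\gamma$, so Lemma \ref{lem-contact} gives
\begin{equation}\label{eq-sigma}
 \sigma=(\mu_\varphi-\mu_\chi)|_Z=(\lambda-\mu_\psi)|_Z .
\end{equation}
Define
\[
 \rho_1(t)=\chi(t)+\sigma([0,t]),\qquad \rho_2(t)=\theta-\psi(t)+\sigma([t,1]).
\]
These functions majorize $\gamma$, and they satisfy (P3) by \eqref{eq-sigma}. Suppose that $J=[x,y]$ meets $Z$ and let $z=\min(J\cap Z)$. Since $\varphi(z)-\chi(z)=z-\psi(z)\ge x-\psi(x)$, we get from \eqref{eq-sigma} and \eqref{eq-maxmin}
\[
 \sigma(J)\le\big(\varphi(y)-\chi(y)\big)-\big(\varphi(z)-\chi(z)\big)\le\ell(J)-\max\nolimits_J\gamma.
\]
Hence $\osc_J\rho_i\le\osc_J\gamma+\sigma(J)\le w_\gamma(J)$ for every $J$, and the observation applies again. The new profile exceeds $\gamma(t)$ by at least $\sigma([0,t])\wedge\sigma([t,1])$, which is positive for $\sigma$-almost every $t$. Its contact set is thus a $\sigma$-null subset of $Z$, and this is (S2). So we may assume that $\gamma$ satisfies (S1) and (S2).

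\smallskip\noindent\textbf{Step 3.} For $0\le s\le\max\gamma$ let $J_s$ be the interval $\{\gamma\ge s\}$. Let $\tau$ be the largest $s$ with $\ell(J_s)\ge s$. It exists because $\ell(J_0)=1$ and $s\mapsto\ell(J_s)$ is left-continuous. If $\min_J\gamma>\tau$, then $\ell(J)\le\ell(J_s)<s$ for all $s$ slightly larger than $\tau$. Thus
\begin{equation}\label{eq-trunc}
 \min\nolimits_J\gamma>\tau\quad\Longrightarrow\quad\ell(J)\le\tau .
\end{equation}
Put $\beta=\gamma\wedge\tau$. Properties (P1), (P3), (S1) and (S3) are clear, and (P2) follows from \eqref{eq-trunc} for one-point intervals. A point $t\in Z_\beta\setminus Z_\gamma$ satisfies $\gamma(t)>\tau=\varphi(t)-t$. Two such points $t_1<t_2$ would give $\ell([t_1,t_2])>\tau$, contrary to \eqref{eq-trunc}. So (S2) is preserved.

Finally, $\osc_J\beta\le\osc_J\gamma$. Moreover, either $\min_J\beta=\min_J\gamma$, or $\ell(J)-\min_J\beta\le0$ by \eqref{eq-trunc}. In both cases $w_\beta(J)\le w_\gamma(J)$.
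\end{proof}

\begin{proposition}\label{prop-rigid}
If $\beta$ is a saturated profile and $\gamma$ is a profile with $w_\gamma\le w_\beta$, then $\gamma=\beta$.
\end{proposition}

\begin{proof}
We first show that $|\mu_\gamma|\le|\mu_\beta|$. A point outside $Z_\beta$ has a neighborhood in which all intervals $J=[x,y]$ satisfy $\max_J\beta>\ell(J)$. For these
\[
 |\gamma(y)-\gamma(x)|\le w_\gamma(J)\le w_\beta(J)=\osc_J\beta\le|\mu_\beta|(J).
\]
This proves the claim outside $Z_\beta$. On $Z_\beta$ the measures $\mu_\varphi$ and $\lambda$ are mutually singular by (S2). There (P3) and Lemma \ref{lem-contact} give
\[
 |\mu_\gamma|\le\mu_\varphi+\lambda=|\mu_\varphi-\lambda|=|\mu_\beta|.
\]

Now let $J=[a,b]$ be the interval in (S3) and $\theta=\max\beta$. Then
\[
 \ell(J)-\min\nolimits_J\gamma\le w_\gamma(J)\le w_\beta(J)=\ell(J)-\theta,
\]
so $\gamma(a)\ge\theta$. For $t\le a$, the inequality $|\mu_\gamma|\le|\mu_\beta|$ on $[0,t]$ and on $[t,a]$ gives $\gamma(t)\le\beta(t)$ and $\gamma(a)-\gamma(t)\le\theta-\beta(t)$. Hence $\gamma(t)=\beta(t)$. For $t\ge a$ use $[t,1]$ and $[a,t]$ in the same way.
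\end{proof}

\begin{theorem}\label{thm-track}
Let $\varphi$ be a track function. For every quasi-copula $Q$ there is a saturated profile $\beta$ with $A_Q\le A_{E_\beta}$. Moreover, the following are equivalent:
\begin{enumerate}[(a)]
 \item $Q$ is undominated among all quasi-copulas.
 \item $Q$ is a copula and is undominated among all copulas.
 \item $Q=E_\beta$ for a (necessarily unique) saturated profile $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Propositions \ref{prop-basic}, \ref{prop-copula} and \ref{prop-saturate}. Next, for a saturated $\beta$ and any quasi-copula $Q'$ we have
\begin{equation}\label{eq-rigid}
 A_{E_\beta}\le A_{Q'}\quad\Longrightarrow\quad Q'=E_\beta .
\end{equation}
Indeed, by Proposition \ref{prop-basic} the profile $\gamma$ of $Q'$ satisfies $w_\gamma\le w_\beta$. So $\gamma=\beta$ by Proposition \ref{prop-rigid}, and equality holds in Proposition \ref{prop-basic}.

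By \eqref{eq-rigid}, \emph{(c)} implies \emph{(a)} and \emph{(b)}. Conversely, under \emph{(a)} or \emph{(b)} the first claim gives $A_Q=A_{E_\beta}$ for a saturated $\beta$, and \eqref{eq-rigid} gives $Q=E_\beta$. Uniqueness holds because $\beta$ is the profile of $E_\beta$.
\end{proof}

\section{All maximally asymmetric copulas}\label{s-identity}

In this section $\varphi$ is the identity, and we can remove the sign. We call $Q$ \emph{maximally asymmetric} in a family if $|Q-Q^t|\le|Q'-(Q')^t|$ implies equality of these two functions for every $Q'$ in the family. These are the maximal elements of the order of \cite{SiStStWe}.

Profiles are now the non-negative $1$-Lipschitz functions vanishing at $0$ and $1$. A profile is saturated exactly when it is unimodal, is positive on $(0,1)$, and attains its maximum on an interval of length at least $\max\beta$. For a profile $\beta$ put
\[
 a_\beta(J)=\lambda(J)-w_\beta(J)=\min\nolimits_J\beta\wedge\big(\lambda(J)-\osc_J\beta\big)\ge0.
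\]
Then $A_{E_\beta}=a_\beta$. The new feature is that $Q$ and $Q^t$ have the same profile $\gamma$. Applying Proposition \ref{prop-basic} to both, we get
\begin{equation}\label{eq-abs}
 |A_Q|\le a_\gamma .
\end{equation}

\begin{theorem}\label{thm-absolute}
For every quasi-copula $Q$ there is a saturated profile $\beta$ with $|Q-Q^t|\le|E_\beta-E_\beta^t|$. Moreover, the following are equivalent:
\begin{enumerate}[(a)]
 \item $Q$ is maximally asymmetric among all quasi-copulas.
 \item $Q$ is a copula and is maximally asymmetric among all copulas.
 \item $Q=E_\beta$ or $Q=E_\beta^t$ for a (necessarily unique) saturated profile $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq-abs} and Proposition \ref{prop-saturate}. As in the proof of Theorem \ref{thm-track}, it remains to show the following: if $\beta$ is saturated and $|A_{Q'}|\ge a_\beta$, then $Q'$ is $E_\beta$ or $E_\beta^t$.

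By \eqref{eq-abs} and Proposition \ref{prop-rigid} the profile of $Q'$ is $\beta$, and $|A_{Q'}|=a_\beta$. Now $a_\beta(J)>0$ if and only if $J\subset(0,1)$ and $\beta$ is not affine with slope $1$ or $-1$ on $J$. This property is preserved when $J$ is enlarged within $(0,1)$. Any two such intervals can be enlarged continuously to a common one, so $\{a_\beta>0\}$ is connected. The continuous function $A_{Q'}$ does not vanish on this set and hence has constant sign there. Thus $A_{Q'}=a_\beta$ or $A_{Q'}=-a_\beta$, and \eqref{eq-rigid} applies to $Q'$ or to its transpose.
\end{proof}

In particular, every measure of asymmetry that is monotone in $|Q-Q^t|$ has the same supremum over quasi-copulas as over the copulas $E_\beta$ with saturated $\beta$.

\begin{example}\label{ex-trapezoid}
The profile $t\wedge(1-t)\wedge\theta$ is saturated exactly for $0<\theta\le1/3$. The corresponding copula is supported on the segments from $(0,\theta)$ to $(1-\theta,1)$ and from $(1-\theta,\theta)$ to $(1,0)$.

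For a curved example take the diagonal section $t^2$, with profile $t(1-t)$. Only Step 3 of Proposition \ref{prop-saturate} is needed, and $\sqrt{1-4\tau}=\tau$ gives $\beta(t)=t(1-t)\wedge(\sqrt5-2)$. The maximally asymmetric copula $E_\beta$ dominates every quasi-copula with diagonal section $t^2$.
\end{example}

We can now say how much asymmetry is possible at several points at once.

\begin{theorem}\label{thm-range}
Let $\mathcal S$ be any family of closed subintervals of $[0,1]$ and let $f\colon\mathcal S\to[0,\infty)$. The following are equivalent:
\begin{enumerate}[(a)]
 \item Some quasi-copula $Q$ satisfies $|A_Q|\ge f$ on $\mathcal S$.
 \item Some copula $C$ satisfies $A_C\ge f$ on $\mathcal S$.
 \item We have $f(J)\le\lambda(J)$ on $\mathcal S$, and for all $n\ge0$ and all $J_0=[x_0,y_0]$, $J_1,\dots,J_n$ in $\mathcal S$, with $U=J_1\cup\dots\cup J_n$,
 \[
 \sum_{i=0}^nf(J_i)\le\sum_{i=1}^n\lambda(J_i)+\min\big\{\lambda([0,x_0]\setminus U),\,\lambda([y_0,1]\setminus U)\big\}.
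 \]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly \emph{(b)} implies \emph{(a)}. Assume \emph{(a)} and let $\gamma$ be the profile of $Q$. By \eqref{eq-abs} we have $\min_J\gamma\ge f(J)$ and $\osc_J\gamma\le\lambda(J)-f(J)$ on $\mathcal S$. In particular $f(J)\le\lambda(J)$. The image $\gamma([0,x_0])$ contains $[0,f(J_0)]$. Since $\gamma$ is $1$-Lipschitz, this image has measure at most $\sum_{i=1}^n\osc_{J_i}\gamma+\lambda([0,x_0]\setminus U)$. The same argument applies to $[y_0,1]$, and \emph{(c)} follows.

Assume \emph{(c)}. For an interval $I$ let
\[
 \rho(I)=\inf\Big\{\sum_{i=1}^n\big(\lambda(J_i)-f(J_i)\big)+\lambda\Big(I\setminus\bigcup_{i=1}^nJ_i\Big)\Big\},
\]
where the infimum is over $n\ge0$ and $J_1,\dots,J_n\in\mathcal S$. This set function is monotone and subadditive, and $0\le\rho(I)\le\lambda(I)$. So $\beta(t)=\rho([0,t])\wedge\rho([t,1])$ is a unimodal profile with $\osc_J\beta\le\rho(J)$. For $J=[x,y]\in\mathcal S$ we have $\rho(J)\le\lambda(J)-f(J)$, while \emph{(c)} gives
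\[
 \min\nolimits_J\beta\ge\rho([0,x])\wedge\rho([y,1])\ge f(J).
\]
Hence $a_\beta\ge f$ on $\mathcal S$, and $C=E_\beta$ satisfies \emph{(b)}.
\end{proof}

For a single interval, condition \emph{(c)} reduces to \eqref{eq-KMN}. Note also that the functions $f$ satisfying \emph{(a)} form a convex set, which is not apparent from \emph{(a)} because of the absolute value.

\section{Exact bounds for functions with one inflection point}\label{s-bounds}

Let $F$ and $G$ be distribution functions on $\R$. A \emph{coupling} is the joint distribution of a pair $X\sim F$, $Y\sim G$. Throughout this section we assume the following.
\begin{enumerate}[(H1)]
 \item The function $c\in C^1(\R)$ is concave on $(-\infty,0]$ and convex on $[0,\infty)$, and $c(0)=c'(0)=0$.
 \item For some $\kappa\ge1$ the ratio $|c(z)|/(1+|z|^\kappa)$ is bounded, and $F$ and $G$ have finite absolute moments of order $\kappa$.
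\end{enumerate}
We look for the maximum of $\E\,c(X-Y)$ over all couplings. The normalization in (H1) is harmless. We may shift $X$, subtract an affine function from $c$, and reverse the order of concavity and convexity by interchanging $X$ and $Y$. Minima are obtained by passing to $-c$, and sums by passing to $-Y$.

Put $c_+(z)=c(z^+)$ and $c_-(z)=-c(-z^+)$. These are increasing convex $C^1$ functions vanishing for $z\le0$, and $c(z)=c_+(z)-c_-(-z)$. Let $F^{-1}(u)=\inf\{t\mid F(t)\ge u\}$, and similarly for $G$. For $0<s<1$ define
\begin{align*}
 W_s&=\{t\mid G^{-1}(s)<t<F^{-1}(1-s)\},\\
 h_s(x)&=G^{-1}(F(x)+s)\qquad\text{for }x<F^{-1}(1-s).
\end{align*}
For a nonempty interval $(l,r)\subseteq W_s$ let
\[
 \Lambda_s(l,r)=c_+(r-l)-\int_{-\infty}^r\big(c_-'(h_s(x)-x)-c_-'(l-x)\big)^+dx,
\]
where the value $-\infty$ is allowed. Finally, let
\begin{equation}\label{eq-Psi}
 \Psi(s)=\sup\sum_{i=1}^k\Lambda_s(l_i,r_i),
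\end{equation}
with the supremum taken over $k\ge0$ and disjoint intervals $(l_i,r_i)\subseteq W_s$. The function $\Psi$ is non-negative and decreasing.

\begin{theorem}\label{thm-formula}
Under \emph{(H1)} and \emph{(H2)},
\begin{equation}\label{eq-formula}
 \max_{X\sim F,\,Y\sim G}\E\,c(X-Y)=\int_0^1\Psi(s)\,ds-\int_0^1c_-\big(G^{-1}(u)-F^{-1}(u)\big)\,du .
\end{equation}
If $c$ is odd, it suffices to take $k\le1$ in \eqref{eq-Psi}.
\end{theorem}

For an odd moment, then, only a maximization in two real variables remains at each level $s$. The plan of the proof is to bound $\E\,c(X-Y)$ in terms of the profile, as in Proposition \ref{prop-basic}, and to split the bound over the level sets of the profile. The main point is that the sets obtained by optimizing each level separately fit together into a coupling.

We denote the last integral in \eqref{eq-formula} by $R$. From now on $J=(x,y)$ is an open interval, identified with a point of the half-plane $\{x<y\}$, and $\ell(J)=\ell(x,y)=G(y)-F(x)$. Let $m_\pm$ be the image of $\lambda\otimes\mu_{c_\pm'}$ under $(x,z)\mapsto(x,x+z)$. These measures are finite on bounded sets, vanish on horizontal and vertical lines, and are invariant under $J\mapsto-J$. They satisfy
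\begin{equation}\label{eq-m}
 m_\pm\{J\mid J\subseteq(l,r)\}=c_\pm(r-l).
\end{equation}
For an open set $I\subseteq W_s$ let
\[
 \Phi_s(I)=m_+\{J\mid J\subseteq I\}-m_-\{J\mid J\cap I\ne\emptyset,\ \ell(J)<s\}.
\]
We call the two terms the \emph{gain} and the \emph{loss}. Since $\ell(J)<s$ means $y<h_s(x)$, we have $\Phi_s((l,r))=\Lambda_s(l,r)$.

We need to know what happens when one endpoint moves. Let $I$ have finitely many components and finite loss. Let $(l,r)$ be a component and $l'$ the left endpoint of the next one, with $l'=\infty$ if there is none. For $l\le t\le l'\wedge F^{-1}(1-s)$ let $I^t$ be obtained by replacing $(l,r)$ with $(l,t)$. Then
\begin{equation}\label{eq-move}
 \begin{gathered}
 \Phi_s(I^t)\ge\Phi_s(I)+\int_r^tg(x)\,dx,\\
 \text{where}\quad g(x)=c_+'(x-l)-c_-'\big((h_s(x)\wedge l')-x\big).
 \end{gathered}
\end{equation}
Indeed, for $l<t_1<t_2$ the intervals that meet $I^{t_2}$ but not $I^{t_1}$ are those with $t_1\le x<t_2$ and $y\le l'$. This gives equality in \eqref{eq-move} for $t>l$. At $t=l$ the component disappears, which can only reduce the loss further.

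\begin{lemma}\label{lem-level}
The supremum of $\Phi_s$ over open subsets of $W_s$ equals $\Psi(s)$, and so does the supremum over those with finitely many components. If $c$ is odd, at most one component is needed.
\end{lemma}

\begin{proof}
The gain is additive and the loss is subadditive over components, so both suprema are at least $\Psi(s)$. Keeping finitely many components changes the gain arbitrarily little and does not increase the loss, so they are equal.

Let $I$ have finitely many components and finite loss. Call consecutive components $(l,r)$ and $(l',r')$ \emph{linked} if $h_s(x)>l'$ for some $x<r$. If no pair is linked, no interval with $\ell(J)<s$ meets two components. Then the loss is additive and $\Phi_s(I)\le\Psi(s)$.

For a linked pair let $r_0=\inf\{x\in[l,r)\mid h_s(x)>l'\}$. The function $g$ is increasing on $(r_0,l')$, so $t\mapsto\int_r^tg$ is convex on $[r_0,l']$. It vanishes at $r$, hence is non-negative at $t=r_0$ or at $t=l'$. Replace $I$ by the corresponding $I^t$, and if $t=l'$, add the point $l'$. This does not decrease $\Phi_s$. It either reduces the number of components, or keeps that number and reduces the number of linked pairs. After finitely many steps no pair is linked.

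If $c$ is odd, then $m_+=m_-$. An open interval that misses $I$ but meets its convex hull lies inside the hull. So passing to the hull increases the gain at least as much as the loss.
\end{proof}

\begin{lemma}\label{lem-upper}
For a coupling let $\beta(t)=\PP(Y<t<X)$. Then $I_s=\{\beta>s\}$ is an open subset of $W_s$, and
\[
 \E\,c(X-Y)\le\int_0^1\Phi_s(I_s)\,ds-R\le\int_0^1\Psi(s)\,ds-R .
\]
\end{lemma}

\begin{proof}
The function $\beta$ is lower semicontinuous and bounded by $\PP(Y<t)\wedge\PP(X>t)$, which gives the first claim. Let $K(u,v)=\PP(X>u,Y\le v)$. Then $\PP(X\le x,Y>y)=K(x,y)-\ell(J)$. By \eqref{eq-m} and Fubini's theorem,
\begin{equation}\label{eq-repr}
 \begin{aligned}
 \E\,c_+(X-Y)&=\int K(y,x)\,dm_+,\\
 \E\,c_-(Y-X)&=\int\big(K(x,y)-\ell(J)\big)\,dm_- .
 \end{aligned}
\end{equation}
For the comonotone coupling the second line reads $R=\int(-\ell)^+dm_-$. As in Proposition \ref{prop-basic},
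\begin{equation}\label{eq-K}
 K(y,x)\le\inf\nolimits_J\beta,\qquad K(x,y)\ge\ell(J)\vee\sup\nolimits_J\beta .
\end{equation}
Moreover,
\begin{align*}
 \inf\nolimits_J\beta&=\int_0^1\one\{J\subseteq I_s\}\,ds,\\
 \big(\sup\nolimits_J\beta-\ell(J)\big)^+&=(-\ell(J))^++\int_0^1\one\{J\cap I_s\ne\emptyset,\ \ell(J)<s\}\,ds.
\end{align*}
Insert these relations into \eqref{eq-repr} and use Lemma \ref{lem-level}. All integrals are finite, since $\E\,c_-(Y-X)$ and $\int_0^1c_+(\lambda(W_s))\,ds$ are finite by (H2).
\end{proof}

Next we show that the bound is attained for empirical distributions. The lattice argument in Step 1 is a standard one of Topkis \cite{Topk}.

\begin{lemma}\label{lem-discrete}
Let $F$ and $G$ be uniform on $p_1<\dots<p_n$ and $q_1<\dots<q_n$, where all $2n$ points are distinct. Then \eqref{eq-formula} holds.
\end{lemma}

\begin{proof}
Only the inequality $\ge$ is needed. Adding $\varepsilon(z^+)^2$ to $c$ does not decrease the right-hand side and changes the left-hand side by $O(\varepsilon)$. So we may assume that $c_+'$ is strictly increasing on $[0,\infty)$.

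For $(j-1)/n<s<j/n$ our objects do not depend on $s$, and we index them by the \emph{level} $j$. Thus $W_j=\{t\mid q_j<t<p_{n+1-j}\}$ and $h_j(x)=q_{nF(x)+j}$. The condition $\ell(J)<s$ becomes $L(J)<j$, where $L=n\ell$ is integer valued.

Fix a finite set $D$ containing all $p_i$ and $q_i$. Let $I_j$ maximize $\Phi_j$ among the subsets of $W_j$ that are unions of open intervals with endpoints in $D$. We will match the $p_i$ with the $q_i$ so that
\begin{equation}\label{eq-goal}
 \sum_{\text{pairs }(p,q)}c(p-q)\ge\sum_{j=1}^n\Phi_j(I_j)-nR .
\end{equation}
Since $D$ is arbitrary, the lemma then follows from Lemma \ref{lem-level}.

\smallskip\noindent\textbf{Step 1.} \emph{We may take $I_1\supseteq I_2\supseteq\dots\supseteq I_n$.} For $I\subseteq W_j$ and $I'\subseteq W_{j+1}$, comparing the contributions of each $J$ gives
\[
 \Phi_j(I\cup I')+\Phi_{j+1}(I\cap I')\ge\Phi_j(I)+\Phi_{j+1}(I').
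\]
So $I_j\cap I_{j+1}$ is also a maximizer at level $j+1$, and we proceed by induction.

\smallskip\noindent\textbf{Step 2.} \emph{The right endpoints of all components of all $I_j$ are distinct atoms of $F$, and the left endpoints are distinct atoms of $G$.} Let $(l,r)$ be a component of $I_j$, and let $l'$ and $g$ be as in \eqref{eq-move}. We have $r<l'$, since otherwise adding the point $r$ would strictly increase the gain and leave the loss unchanged.

To the right of $l$, the function $g$ is right-continuous and is strictly increasing between consecutive points of $D$. Moving $r$ to a neighboring point of $D$, within the closure of $W_j$, cannot increase $\Phi_j$. So \eqref{eq-move} gives
\begin{equation}\label{eq-foc}
 g(r-)>0,\qquad\text{and}\qquad g(r)<0\quad\text{if }r<p_{n+1-j}.
\end{equation}
Thus either $r=p_{n+1-j}$, or $h_j\wedge l'$ jumps at $r$. In both cases $r$ is an atom of $F$. If $l'<\infty$ we are in the second case, and hence
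\begin{equation}\label{eq-gap}
 h_j(r-)<l'.
\end{equation}

Suppose that $r$ is also a right endpoint at a higher level. By Step 1 it is one at level $j+1$, so $r\le p_{n-j}<p_{n+1-j}$. Mark the objects of that level by a tilde. Then $\tilde l\ge l$, $\tilde l'\ge l'$ and $h_{j+1}(r-)=h_j(r)$. Therefore $\tilde g(r-)\le g(r)$, contrary to \eqref{eq-foc}.

The claim on left endpoints follows by passing from $(X,Y)$ to $(-Y,-X)$. This reflects the sets $W_j$ and $I_j$ and preserves the values of $\Phi_j$.

\smallskip\noindent\textbf{Step 3.} \emph{The matching.} For every component $(l,r)$ of every $I_j$ match $p=r$ with $q=l$, which is possible by Step 2. These pairs contribute the sum of the gains to the left-hand side of \eqref{eq-goal}. Match the remaining atoms in increasing order.

For $J=(x,y)$ with $x,y\notin D$ let $N(J)$ count the remaining pairs with $p\le x$ and $q>y$. By \eqref{eq-m} the remaining pairs contribute at least $-\int N\,dm_-$. Let $\nu(J)$ be the number of components, over all levels, that meet $J$. It equals the number of left endpoints below $y$ minus the number of right endpoints below $x$. Counting the remaining atoms of $F$ below $x$ and of $G$ below $y$, we obtain
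\begin{equation}\label{eq-N}
 N(J)=\big(\nu(J)-L(J)\big)^+.
\end{equation}

Let $B(J)$ be the number of levels $j$ such that $I_j$ meets $J$. We claim that $N\le(B-L)^+$. If $J$ meets at most one component at each level, then $\nu(J)=B(J)$ and we are done. Otherwise let $j$ be the lowest level at which $J$ meets two components. Choose consecutive ones $(l,r)$ and $(l',r')$ meeting $J$, and let $J'=(r-\varepsilon,l'+\varepsilon)\subseteq J$ with $\varepsilon$ small.

The interval $J'$ meets at most one component at each level below $j$ and two at level $j$. By Steps 1 and 2 it meets none at higher levels. So $\nu(J')\le j+1$. On the other hand, if $r=p_i$, then \eqref{eq-gap} says that $q_{i-1+j}<l'$. As $l'$ is an atom of $G$, we get $nG(l')\ge i+j$ and $L(J')\ge j+1$. By \eqref{eq-N}, $N(J)\le N(J')=0$, which proves the claim.

Finally, since the sets $I_j$ are nested,
\[
 \big(B(J)-L(J)\big)^+=(-L(J))^++\sum_{j=1}^n\one\{J\cap I_j\ne\emptyset,\ L(J)<j\}.
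\]
Hence $\int N\,dm_-$ is at most $nR$ plus the sum of the losses. This is \eqref{eq-goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-formula}]
By Lemmas \ref{lem-level} and \ref{lem-upper} it remains to find a coupling whose value is at least $\int_0^1\Psi-R$. Choose $F_n,G_n$ as in Lemma \ref{lem-discrete} with $F_n^{-1}\to F^{-1}$ and $G_n^{-1}\to G^{-1}$ in $L^\kappa(0,1)$, and mark their objects by a superscript $n$. Along a subsequence their optimal couplings converge weakly to a coupling of $F$ and $G$. By (H2) and uniform integrability the values converge to the value of this coupling, and $R^n\to R$. Since $\Psi^n\ge0$ and $\Psi$ is monotone, Fatou's lemma reduces the proof to
\begin{equation}\label{eq-lsc}
 \liminf_n\Psi^n(s)\ge\Psi(s')\qquad\text{for }0<s<s'<1.
\end{equation}

Let $I$ be a nonempty open set contained in a compact interval $[l,r]\subset W_{s'}$, and put $\eta=(s'-s)/2$. For large $n$ we have $G_n(l)>s+\eta$ and $F_n(r)<1-s-\eta$, so $I\subseteq W_s^n$. If $J=(x,y)$ meets $I$ and $\ell^n(J)<s$, then $F_n(x)>\eta$ and $G_n(y)<1-\eta$. By tightness all these intervals lie in one bounded set. Also, $\ell^n\to\ell$ outside countably many horizontal and vertical lines. The reverse Fatou lemma, applied to the losses, gives $\liminf_n\Phi_s^n(I)\ge\Phi_{s'}(I)$.

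Trimming a finite union of intervals near the ends of $W_{s'}$ changes its gain arbitrarily little and does not increase its loss. So \eqref{eq-lsc} follows from Lemma \ref{lem-level}.
\end{proof}

Our last theorem identifies the optimal coupling and returns to the copulas of Section \ref{s-track}.

\begin{theorem}\label{thm-optimizer}
In addition to \emph{(H1)} and \emph{(H2)}, let $F$ and $G$ be continuous, and let $c$ be strictly concave on $(-\infty,0]$ and strictly convex on $[0,\infty)$.
\begin{enumerate}[(a)]
 \item The optimal coupling is unique. With $\beta(t)=\PP(Y<t<X)$ it satisfies, for $x\le y$,
 \begin{align*}
 \PP(X\le x,Y\le y)&=F(x)\wedge\big(G(y)-\max\nolimits_{[x,y]}\beta\big),\\
 \PP(X\le y,Y\le x)&=G(x)-\min\nolimits_{[x,y]}\beta,
 \end{align*}
 and $\{\beta>s\}$ maximizes $\Phi_s$ for almost every $s$.
 \item If moreover $c$ is odd and $F,G$ are strictly increasing, then its copula is $E_\gamma$ for a saturated profile $\gamma$ of the track function $\varphi=G\circ F^{-1}$.
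\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} For an optimal coupling both inequalities of Lemma \ref{lem-upper} are equalities. The second gives the claim on level sets. The first gives equality in \eqref{eq-K} everywhere, because $m_\pm$ have full support and all functions involved are continuous. These are the two formulas.

For uniqueness take two optimal couplings, with functions $K_i$ and $\beta_i$. Let $K$ and $\beta$ belong to their average, which is optimal too. Extend all functions to infinite arguments by continuity. Fix $t\in\R$ and let $[x_0,y_0]$ be the component of $\{\beta\le\beta(t)\}\subseteq[-\infty,\infty]$ containing $t$.

We claim that $\ell(x_0,y_0)\ge\beta(t)$. If an endpoint is infinite, this follows from $\beta(t)\le G(t)\wedge(1-F(t))$. Otherwise let $x$ and $y$ maximize $\beta$ on $[x_0-\varepsilon,x_0]$ and $[y_0,y_0+\varepsilon]$. Then $\beta(x),\beta(y)>\beta(t)$. Applying inclusion--exclusion to the events $\{Y<x<X\}$ and $\{Y<y<X\}$, we get
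\[
 K(x,y)\ge\beta(x)+\beta(y)-\beta(t)>\beta(x)\vee\beta(y)=\max\nolimits_{[x,y]}\beta .
\]
Equality in \eqref{eq-K} forces $\ell(x,y)=K(x,y)>\beta(t)$, and $\varepsilon\to0$ proves the claim.

Since $\ell(t,t)\le\beta(t)$, there is an interval with $t\in[x,y]\subseteq[x_0,y_0]$ and $\ell(x,y)=\beta(t)$. For it $K(x,y)=\ell(x,y)=\beta(t)$. Thus the inequalities $K_i(x,y)\ge\ell(x,y)$ and $K_i(x,y)\ge\beta_i(t)$ are equalities on average, and so each of them is an equality. Hence $\beta_1(t)=\beta_2(t)$ for every $t$, and the couplings coincide.

\emph{(b)} If $C$ is the copula of a coupling, then for $x<y$
\[
 K(y,x)-K(x,y)=A_C([F(x),F(y)])-G(y)+G(x).
\]
As $m_+=m_-$, formula \eqref{eq-repr} shows that $\E\,c(X-Y)$ is increasing in $A_C$. By Theorem \ref{thm-track} some $E_\gamma$ with saturated $\gamma$ is optimal, and \emph{(a)} completes the proof.
\end{proof}

\begin{example}
We check the formula in the classical setting of uniform marginals on $[0,1]$, with $c(z)=z^3$. Here $R=0$, and for $s\le l<r\le1-s$
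\[
 \Lambda_s(l,r)=(r-l)^3+s^3-3s^2(r-l+s).
\]
This is convex in $r-l$ and negative at $r-l=0$. So $\Psi(s)=(1-s)^2(1-4s)^+$ and $\max\E(X-Y)^3=27/256$. The value is attained by the first copula of Example \ref{ex-trapezoid} with $\theta=1/4$.
\end{example}

We have removed the sign from the asymmetry only for the identity track, where a quasi-copula and its transpose share one profile. For other tracks Theorem \ref{thm-track} describes the signed order, and the maximal elements of the order defined by $|A_Q|$ remain to be found.

\end{document}
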